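\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\def\X{\mathcal{X}}
\def\real{\mathbb{R}}
\def\Erw{\mathbb{E}}
\def\T{\mathrm{T}}
\def\A{\mathbf{A}}
\def\eps{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Sharp Capacity Threshold for Resource Pricing in\\ Asynchronous Online Learning Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tampubolon and Boche showed that prices set by the resources themselves keep the cumulative capacity violation of mirror ascent agents at $\mathcal{O}(\sqrt{T})$ over $T$ rounds. They asked whether this guarantee survives asynchrony in the agents' learning rates or update times. We show that it does not, and we determine what replaces it. Suppose that the pace at which each agent learns may vary by a factor $\rho>1$, and that the capacities exceed the load of some action profile by a factor $\kappa>1$. The worst-case cumulative violation is then $\Theta(T^{3/4})$ if $\kappa\geq\rho$, and $\Theta(T)$ if $\kappa<\rho$. Below the threshold, one fixed instance with three agents and strongly concave utilities can be made to overload a resource by $50\%$ in every round, for every learning rate and every price progressivity. Under the original tuning, $\Theta(\log T)$ changes of the learning rates are necessary and sufficient for this failure.
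\end{abstract}

\section{Introduction}

\textbf{Resource Pricing - Control of Online Learners:}
Selfish agents who share links, servers or a power grid tend to overload them. Tampubolon and Boche \cite{TB19} model such agents as online mirror ascent learners, and let each resource adjust its own price according to its own congestion. In a monotone game satisfying Slater's condition, the cumulative violation of the capacities over $T$ rounds is then $\mathcal{O}(\sqrt{T})$. The resources need no access to the agents' utilities.

\textbf{Asynchrony - Agents with Their Own Clocks:}
The guarantee assumes that all agents update in every round, with the learning rate of the resources. A price setter can hardly enforce this. A device may sleep through some rounds, lose feedback, or retune its step size. In the spirit of partial asynchronism \cite{BT89}, we assume only that each agent's pace of learning stays within a factor $\rho$ of a nominal pace.

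\textbf{Headroom:}
An operator who cannot control the agents' clocks can still install spare capacity. We say that a system has \emph{headroom} $\kappa$ if some action profile uses at most a fraction $1/\kappa$ of every resource. Slater's condition says that there is some headroom $\kappa>1$.

\textbf{Problem Description:}
The concluding section of \cite{TB19} asks whether the mechanism keeps its quality under asynchronous learning rates, asynchronous update times, or a mismatch between the rates of agents and resources. We ask for the best guarantee that holds for given $\rho$ and $\kappa$.

\textbf{Our Contribution:}
For the best tuning of \cite{TB19}, we determine the worst-case order of the cumulative violation in monotone games:
\begin{center}
\begin{tabular}{ccc}
\toprule
synchronous agents & $1<\rho\leq\kappa$ & $\rho>\kappa$\\
\midrule
$\Theta(T^{1/2})$ & $\Theta(T^{3/4})$ & $\Theta(T)$\\
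\bottomrule
\end{tabular}
\end{center}
The upper bound in the first column is that of \cite{TB19}. Our main result is that the transition to linear violation occurs exactly at $\kappa=\rho$. For example, suppose that agents may skip rounds, but never two in a row. Then $100\%$ spare capacity always ensures sub-linear violation, and $99\%$ does not. Each lower bound uses one instance that is independent of $T$, has exact feedback, and works for every learning rate and price progressivity. We also show that a constant mismatch of the learning rates is harmless.

\textbf{Relation to Prior Works:}
The closest work is \cite{TB19}. The theorems of its successors \cite{TB20,TCB20} also assume a common learning rate, and \cite{TCB20} tests a constant mismatch numerically.

Positive results under asynchrony concern other models. Low and Lapsley \cite{LL99} prove convergence of link prices for small step sizes, with sources that best-respond and do not learn. Yi and Pavel \cite{YP18} design equilibrium seeking algorithms for agents with Poisson clocks. Zhou et al.\ \cite{Z18} treat random feedback loss by having the agents reweight their gradients. The counterexamples for asynchronous primal-dual methods in \cite{HNE16,HH20} rely on agents holding different values of the dual variable. In our examples all agents see the same current price.

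Several ideas that we use are known. Asynchrony acts as a time-varying gain \cite{B98}, a primal-dual loop is an oscillator \cite{PB88}, and a varying gain can pump an oscillator. Baelde \cite{B26} analyzes this parametric resonance for a primal-dual loop linearized at a saddle point. Such a local analysis does not decide the long-run violation, because actions saturate and prices are clipped at zero. Our upper bounds combine the Fenchel coupling \cite{MZ19} with the drift arguments of online optimization with long-term constraints \cite{MJY12,YNW17}; the exponent $3/4$ appears in \cite{MJY12} as an upper bound for a single learner. Headroom is a form of resource augmentation \cite{KP00}, and one lemma uses a fluid limit as in queueing theory \cite{D95}. To our knowledge, the threshold $\kappa=\rho$, the construction attaining it, and the $T^{3/4}$ lower bound under asynchrony are new.

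\section{Model Description and Preliminaries}

\textbf{Basic notations:}
We write $[N]=\{1,\ldots,N\}$. Inequalities between vectors and the positive part $[\cdot]_+$ are entrywise, and $\norm{\cdot}$ is the Euclidean norm. As in \cite{TB19}, a map $v$ is \emph{monotone} if $\inn{x-x'}{v(x)-v(x')}\leq 0$ for all $x,x'$. We set $1/0=\infty$.

\subsection{Continuous Game with Spare Capacity}
Agent $i\in[N]$ has a compact convex action set $\X_i\subset\real^{D_i}$, and $\X=\prod_i\X_i$. Her utility $u_i:\X\to\real$ is continuously differentiable and concave in her own action $x^{(i)}$. We write $v_i=\nabla_{x^{(i)}}u_i$ and $v=(v_i)_i$. She puts the load $\ell_i(x^{(i)})=\A_ix^{(i)}+c_i\in\real^R$ on the $R$ resources, and $\ell_i\geq 0$ on $\X_i$. Given capacities $b>0$, the congestion state is
\[
\phi(x)=(\phi^1(x),\ldots,\phi^R(x))=\sum_{i}\ell_i(x^{(i)})-b .
\]
The constants $c_i$ can be absorbed into $b$, so this is the affine model of \cite{TB19} with non-negative loads.

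\begin{definition}[Headroom]
The system has headroom $\kappa>1$ if $\kappa\sum_i\ell_i(x_\circ^{(i)})\leq b$ for some $x_\circ\in\X$.
\end{definition}

\subsection{Asynchronous Behaviour of the Agents}
\paragraph{Mirror Map and Feedback}
Agent $i$ has a continuous, strongly convex regularizer $\psi_i$ on $\X_i$. She turns a score $y$ into the action $\Phi_i(y)=\arg\max_{x\in\X_i}\{\inn{y}{x}-\psi_i(x)\}$. Her feedback in round $t$ is $v_i(X_t)+\xi^{(i)}_{t+1}$. Here $(\xi_t)$ is a martingale difference sequence for a filtration $(\mathcal{F}_t)$, with $\Erw\norm{\xi_t}^2\leq C_\xi$. The initial score $Y_0^{(i)}$ is a fixed vector. It can be made zero by adding a linear term to $\psi_i$. An \emph{instance} consists of the game, the loads, the capacities, the regularizers, the initial scores and $C_\xi$.

\paragraph{Pace}
In round $t$, agent $i$ multiplies the nominal learning rate by an $\mathcal{F}_t$-measurable \emph{pace} $w_t^{(i)}$. The synchronous case is $w\equiv1$.

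\begin{definition}[Asynchronous schedule]
Let $\rho\geq1$. The schedule $w$ is $\rho$-asynchronous if, for all $i$ and all $s\leq t$,
\begin{equation}\label{eq:async}
0\leq w^{(i)}_t\leq\rho\qquad\text{and}\qquad\sum_{\tau=s}^{t-1}w^{(i)}_\tau\geq t-s-\rho .
\end{equation}
Such a schedule is of type LR (learning rates) if all paces lie in $[1,\rho]$, and of type UT (update times) if all paces lie in $\{0,\rho\}$.
\end{definition}

In type UT all agents use the same step size but skip some rounds. For integer $\rho$, condition \eqref{eq:async} then holds if every agent updates at least once in any $\rho$ consecutive rounds.

Our examples use only two modes. An agent is \emph{fast} in round $t$ if her pace is $\rho$. She is \emph{slow} if it is $\underline{w}_t$, where
\[
\underline{w}_t=1\quad\text{(type LR)},\qquad\underline{w}_t=\rho\left(\lfloor (t+1)/\rho\rfloor-\lfloor t/\rho\rfloor\right)\quad\text{(type UT)}.
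\]
The sum of $\underline{w}_t-1$ over any interval has modulus at most $\rho$. Hence every combination of the two modes satisfies \eqref{eq:async}. Moreover, summation by parts gives, for any real sequence $(q_t)$,
\begin{equation}\label{eq:avg}
\Big|\sum_{\tau=s}^{t-1}(\underline{w}_\tau-1)q_\tau\Big|\leq\rho\Big(|q_s|+\sum_{\tau=s}^{t-1}|q_{\tau+1}-q_\tau|\Big).
\end{equation}

\section{Price Mechanism under Asynchrony}\label{sec:mech}
We consider the mechanism of \cite{TB19} with constant learning rate $\gamma\in(0,1]$, price progressivity $\eta\in[0,1]$ and price sensitivity $\beta>0$. Starting from $\Lambda_0=0$, the population evolves by
\begin{align}
X^{(i)}_t&=\Phi_i(Y_t^{(i)}),\qquad Y^{(i)}_{t+1}=Y^{(i)}_t+\gamma w_t^{(i)}\left(v_i(X_t)+\xi^{(i)}_{t+1}-\beta\A_i^{\T}\Lambda_t\right),\label{eq:score}\\
\Lambda_{t+1}&=\left[(1-\eta)\Lambda_t+\gamma\phi(X_t)\right]_+ .\label{eq:price}
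\end{align}
We regard $\beta$ as fixed; \cite{TB19} takes $\beta=2$. Giving the resources the learning rate $\zeta=c\gamma$ in \eqref{eq:price} amounts to replacing $\beta$ by $c\beta$. Multiplying the loads, capacities and prices by $\sqrt{\beta}$ turns $\beta$ into $1$ and preserves the headroom. All instances and proofs are therefore written for $\beta=1$.

The following informal argument explains the threshold. Suppose that two resources take turns at being expensive. An agent can do her task with one unit of the first resource, or wastefully with $\kappa$ units of the second. If she learns fast while the first is expensive and slowly while the second is, her scores record the two costs in the ratio $\rho:\kappa$. For $\rho>\kappa$ she therefore keeps the wasteful action. Two such agents, with the roles of the resources exchanged, consume all the headroom. Without spare capacity, nothing damps large price oscillations, and a third agent can sustain them by varying her own pace. Thus the oscillation maintains the waste, and the waste maintains the oscillation.

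\section{Non-asymptotic Limits of the Price Mechanism}
We measure the violation up to the horizon $T$ by
\[
V_T:=\frac{1}{T}\max_{t\leq T}\ \Erw\Big\|\Big[\sum_{\tau=0}^{t-1}\phi(X_\tau)\Big]_+\Big\| .
\]
The term $t=T$ is the quantity ANCCVC of \cite{TB19}. The bound proved there holds for the maximum as well, and gives $V_T=\mathcal{O}(T^{-1/2})$ for $\gamma=\Theta(T^{-1/2})$ and a suitable $\eta=\Theta(1/T)$. For a suitable constant $\alpha$, this tuning lies in the range
\begin{equation}\label{eq:range}
\gamma T\geq1,\qquad\gamma^2T\leq\alpha,\qquad\eta T\leq\alpha .
\end{equation}
We first state what can still be guaranteed.

\begin{theorem}\label{thm:upper}
For every instance, every $\rho\geq1$ and every $\alpha>0$, there is a constant $C$ such that the following holds under \eqref{eq:range}.
\begin{enumerate}
\item[(a)] If the instance has headroom $\kappa\geq\rho$, then $V_T\leq C/\sqrt{\gamma T}$ for every $\rho$-asynchronous schedule.
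\item[(b)] If $v$ is monotone and the instance has some headroom $\kappa>1$, then $V_T\leq C\rho^{k/2}/(\gamma T)$ for every deterministic schedule of type LR whose vector of paces changes at most $k$ times up to round $T$.
\end{enumerate}
\end{theorem}

We call an instance \emph{elementary} if the feedback is exact, all action sets are $[-1,1]$, and each utility is a strongly concave quadratic function of the agent's own action alone. Such a game is strongly monotone, and the agents interact only through the prices. Our main result shows that the condition $\kappa\geq\rho$ cannot be relaxed.

\begin{theorem}\label{thm:linear}
Let $1<\kappa<\rho$, and let $\psi_1,\psi_2,\psi_3$ be any regularizers on $[-1,1]$. There is an elementary instance with these three regularizers, five resources and headroom $\kappa$ that has the following property. For all $\gamma\in(0,1]$ and $\eta\in[0,1]$, and for each of the types LR and UT, some deterministic $\rho$-asynchronous schedule of that type gives
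\[
\phi^5(X_t)\geq b_5/2\qquad\text{for all }t\geq0 .
\]
If $\eta T\leq\alpha$, the schedule of type LR changes at most $C\log(2+\gamma T)$ times up to round $T$, where $C$ does not depend on $\gamma,\eta,T$.
\end{theorem}

The theorem covers exponential weights over two actions, for which $\Phi_i=\tanh$. The next result shows that no amount of headroom restores the synchronous rate.

\begin{theorem}\label{thm:middle}
Let $\rho>1$ and $\kappa>1$. There are an elementary instance with three agents, three resources and headroom $\kappa$, and a constant $c>0$, with the following property. For all $\gamma\in(0,1]$, $\eta\in[0,1]$ and $T\geq2/\gamma$, and for each of the types LR and UT, some deterministic $\rho$-asynchronous schedule of that type gives
\[
V_T\geq c/\sqrt{\gamma T}.
\]
There is also an elementary instance with one synchronous agent and headroom $\kappa$ for which $V_T\geq c/(\gamma T)$, for all such $\gamma,\eta,T$.
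\end{theorem}

The proofs are given in Appendices \ref{app:upper}, \ref{app:linear} and \ref{app:middle}.

\textbf{Optimal Rates:}
Setting $\gamma=\Theta(T^{-1/2})$ and $\eta=\mathcal{O}(1/T)$ gives the table of the introduction for $TV_T$. The first two columns follow from Theorems \ref{thm:upper} and \ref{thm:middle}. The third follows from Theorem \ref{thm:linear} and the boundedness of $\phi$. The lower bounds hold for all $\eta$, so the trackability condition that \cite{TB19} imposes on $\eta$ does not prevent them.

\textbf{On Mismatched Learning Rates:}
By Theorem \ref{thm:upper}(b) with $k=0$, agents and resources may use different constant multiples of $\gamma$ without changing the order of the violation. The same bound shows that keeping $V_T$ away from zero takes at least $2\log_\rho(\gamma T)-\mathcal{O}(1)$ changes of the learning rates. The number of changes in Theorem \ref{thm:linear} is therefore of optimal order.

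\section{Worst-Case Instances}\label{sec:inst}
An affine load on $[-1,1]$ is determined by its values at $\pm1$. We list these values here and fix the remaining constants in the appendix.

\textbf{Instance for Theorem \ref{thm:linear}:}
Let $\kappa'=(\kappa+\rho)/2$. The constants $\theta,\delta$ are small, and $B,g$ are large.
\begin{center}
\begin{tabular}{cccccccc}
\toprule
agent & utility & action & $r=1$ & $r=2$ & $r=3$ & $r=4$ & $r=5$\\
\midrule
1 & $-x^2/2$ & $+1$ & $2$ & $0$ & $2\delta$ & $0$ & $0$\\
 & & $-1$ & $0$ & $2$ & $0$ & $2\delta$ & $0$\\
2 & $gx-x^2/2$ & $+1$ & $\kappa-1$ & $0$ & $0$ & $\kappa'B$ & $1$\\
 & & $-1$ & $0$ & $0$ & $B$ & $0$ & $0$\\
3 & $gx-x^2/2$ & $+1$ & $0$ & $\kappa-1$ & $\kappa'B$ & $0$ & $1$\\
 & & $-1$ & $0$ & $0$ & $0$ & $B$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The capacities are $b_1=b_2=\kappa$, $b_3=b_4=\kappa'B+\delta(2-\theta)$ and $b_5=1$. Agents 2 and 3 will stay near their wasteful action $+1$, which overloads resource 5. Agent 1 will swing between resources 1 and 2. Her small side loads then produce almost disjoint price pulses on resources 3 and 4.

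\textbf{Instance for Theorem \ref{thm:middle}:}
The capacities are $b=(\kappa,\kappa,1)$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
agent & utility & regularizer & load at $+1$ & load at $-1$\\
\midrule
1 & $-x^2/2$ & $x^2/2$ & $(2,0,0)$ & $(0,2,0)$\\
2 & $gx-x^2/2$ & $x^2/2$ & $(\kappa-1,\kappa-1,0)$ & $(0,0,0)$\\
3 & $x-x^2$ & $\rho x^2/2$ & $(0,0,2)$ & $(0,0,0)$\\
\bottomrule
\end{tabular}
\end{center}
The profile $(0,-1,-1)$ shows that the headroom is $\kappa$. Agent 2 builds up a score of order $\gamma T$ while prices are low. This keeps her on the spare capacity until agent 1 has pumped the prices to order $\sqrt{\gamma T}$. Agent 3 and resource 3 form a separate system, which handles large $\eta$.

\section{Concluding Remarks}
The $\mathcal{O}(\sqrt{T})$ guarantee of \cite{TB19} is tight for its tuning and tolerates a constant mismatch of learning rates. If the paces vary by a factor $\rho>1$, the smallest headroom that ensures sub-linear violation in all instances is exactly $\rho$, and the resulting order is $T^{3/4}$.

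These are worst-case statements. The schedules depend on the parameters of the mechanism, agent 1 starts far from equilibrium, and the constants in Theorem \ref{thm:linear} grow as $\kappa$ approaches $\rho$. Remark \ref{rem:ext} extends Theorem \ref{thm:linear} to some other price rules, but we do not claim it for all of them. In particular, strongly damped rules whose gain grows with $T$ are not covered. It also remains open where the threshold lies if all agents share one time-varying pace.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We use the Fenchel couplings $F_i$ and the standard facts collected in Appendix \ref{app:facts}. The letter $C$ denotes constants that depend only on the instance, $\rho$ and $\alpha$. Put $M_t=1+\norm{\Lambda_t}^2+\norm{\xi_{t+1}}^2$. By \eqref{eq:price}, $\gamma\phi(X_\tau)\leq\Lambda_{\tau+1}-\Lambda_\tau+\eta\Lambda_\tau$. Summing over $\tau$ gives
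\begin{equation}\label{eq:VL}
V_T\leq\frac{1+\alpha}{\gamma T}\max_{t\leq T}\Erw\norm{\Lambda_t}.
\end{equation}

\textbf{Part (a):}
Let $x_\circ$ be the profile in the definition of headroom, and put
\[
\mathcal{E}_t=\sum_iF_i(x_\circ^{(i)},Y_t^{(i)})+\tfrac12\norm{\Lambda_t}^2,\qquad p_t^{(i)}=\inn{\Lambda_t}{\ell_i(X^{(i)}_t)}\geq0 .
\]
We have $\norm{\Lambda_{t+1}}\leq\norm{\Lambda_t+\gamma\phi(X_t)}$, because $0\leq\Lambda_{t+1}\leq[\Lambda_t+\gamma\phi(X_t)]_+$. Together with \eqref{eq:fenchel} and the boundedness of $v$, this yields
\begin{equation}\label{eq:drift}
\begin{split}
\mathcal{E}_{t+1}-\mathcal{E}_t\leq{}&\gamma\Big\langle\Lambda_t,\sum_iw_t^{(i)}\ell_i(x_\circ^{(i)})-b\Big\rangle+\gamma\sum_i(1-w_t^{(i)})p_t^{(i)}\\
&+\gamma\sum_iw^{(i)}_t\inn{X_t^{(i)}-x_\circ^{(i)}}{\xi^{(i)}_{t+1}}+C\gamma+C\gamma^2M_t .
\end{split}
\end{equation}
The first term is non-positive since $w_t^{(i)}\leq\rho\leq\kappa$. The third has mean zero.

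For the second term, fix $i$ and drop the superscript. Let $d_t=\max_{s\leq t}\sum_{\tau=s}^{t-1}(1-w_\tau)$. Then $0\leq d_t\leq\rho$ by \eqref{eq:async}, and $1-w_t\leq d_{t+1}-d_t$. Since $p_\tau\geq0$ and $p_0=0$,
\[
\sum_{\tau<t}(1-w_\tau)p_\tau\leq\sum_{\tau<t}(d_{\tau+1}-d_\tau)p_\tau=\sum_{\tau<t}(d_t-d_{\tau+1})(p_{\tau+1}-p_\tau)\leq\rho\sum_{\tau<t}|p_{\tau+1}-p_\tau| .
\]
The mirror maps are Lipschitz, and $\eta\leq\alpha\gamma$ by \eqref{eq:range}. So both $\norm{X_{\tau+1}-X_\tau}$ and $\norm{\Lambda_{\tau+1}-\Lambda_\tau}$ are at most $C\gamma\sqrt{M_\tau}$. Hence $|p_{\tau+1}-p_\tau|\leq C\gamma M_\tau$.

We now sum \eqref{eq:drift} and take expectations. For $t\leq T$,
\[
\Erw\mathcal{E}_t\leq\mathcal{E}_0+C\gamma T+C\gamma^2\sum_{\tau<t}(1+\Erw\mathcal{E}_\tau).
\]
Gronwall's inequality and \eqref{eq:range} give $\Erw\mathcal{E}_t\leq C\gamma T$. Thus $\Erw\norm{\Lambda_t}\leq C\sqrt{\gamma T}$, and \eqref{eq:VL} proves (a).

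\textbf{Part (b):}
Take $(x_*,\lambda_*)$ from Proposition \ref{prop:kkt}, let $\A=[\A_1,\ldots,\A_N]$, and put
\[
\mathcal{E}_t=1+\sum_i\frac{F_i(x_*^{(i)},Y_t^{(i)})}{w_t^{(i)}}+\tfrac12\norm{\Lambda_t-\lambda_*}^2 .
\]
First keep the weights $w_t^{(i)}$ fixed. By \eqref{eq:fenchel} and the non-expansiveness of $[\cdot]_+$, one round increases this expression by at most
\[
\gamma\left(\inn{X_t-x_*}{v(X_t)-\A^\T\Lambda_t}+\inn{\Lambda_t-\lambda_*}{\phi(X_t)}\right)+\gamma\inn{X_t-x_*}{\xi_{t+1}}+C(\gamma^2+\eta)M_t .
\]
By monotonicity and Proposition \ref{prop:kkt}, the first bracket is at most $\inn{\Lambda_t-\lambda_*}{\phi(x_*)}\leq0$. A change of the weights then multiplies the expression by at most $\rho$. So $\Erw\mathcal{E}_t\leq\rho^k(1+C/T)^t\mathcal{E}_0\leq C\rho^k$ for $t\leq T$, and \eqref{eq:VL} proves (b).\qed

\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}
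From now on we write $\nu=\eta/\gamma$ and fix one of the types LR and UT. The lemmas are proved in Appendix \ref{app:lemmas}.

\subsection{The Oscillating Agent}
This subsection serves both instances. Let $y_t$, $z_t=\Phi_1(y_t)$ and $w_t$ be the score, action and pace of agent 1. Let $G_t=\Lambda_t^2-\Lambda^1_t$ be the difference between the prices of resources 2 and 1. We study the recursion
\begin{equation}\label{eq:osc}
\begin{gathered}
y_{t+1}=y_t+\gamma w_t(G_t+f_t),\\
\Lambda^1_{t+1}=[\Lambda^1_t+\gamma(z_t+e^1_t)]_+,\qquad\Lambda^2_{t+1}=[\Lambda^2_t+\gamma(-z_t+e_t^2)]_+,
\end{gathered}
\end{equation}
with non-negative prices and perturbations $f_t,e^1_t,e^2_t$.

Fix $\vartheta\in(0,10^{-2}]$ such that $\mu:=\sqrt{\vartheta/(\rho-1)}\leq1/4$. A \emph{swing} of amplitude $a>0$ starts in a round $s$ and ends in the first round $s'>s$ with $y_{s'}<0$. Its rescaled time is $\sigma_t=\gamma(t-s)/a$. There are three kinds:
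\begin{itemize}
\item \emph{Launch:} $y_s=a^2/2$ and $\Lambda_s^1=\Lambda^2_s=0$. Agent 1 is slow throughout.
\item \emph{Up-swing:} $0\leq y_s\leq4\rho a$ and $G_s=a$. Agent 1 is fast if $\sigma_t\in[\frac12-\mu,\frac12]$, and slow otherwise.
\item \emph{Down-swing:} as an up-swing, but with the window $[\frac12,\frac12+\mu]$.
\end{itemize}
A \emph{mirrored} swing is a swing of $(-y,-z,\Lambda^2,\Lambda^1)$. These variables obey a recursion of the same form, with the mirror map $y\mapsto-\Phi_1(-y)$.

\begin{lemma}\label{lem:swing}
There is $\eps\in(0,\vartheta]$, depending only on $\rho,\vartheta,\Phi_1$, with the following property. Consider a swing with $\gamma\leq1$ and $a\geq1/\eps$. Suppose that $|e^1_t|,|e^2_t|\leq\eps$ and $|f_t|\leq\eps a$ for all $t\in[s,s')$ with $\sigma_t\leq2$. Then $s'$ is finite and, with $a'=-G_{s'}$:
\begin{enumerate}
\item[(i)] $|\sigma_{s'}-1|\leq2\vartheta$, and $z_t\geq1-\vartheta$ whenever $\sigma_t\in[\vartheta,1-3\vartheta]$.
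\item[(ii)] $|a'-a|\leq3\vartheta a$. Moreover, $a'\geq(1+\vartheta/2)a$ for an up-swing, and $a'\leq a$ for a down-swing.
\item[(iii)] $|G_t|\leq2a$ for $t\in[s,s']$, and $|y_{s'}|\leq4\rho a'$.
\end{enumerate}
The same holds for mirrored swings, in the mirrored variables.
\end{lemma}

The end of a swing is thus a valid start for a mirrored swing of amplitude $a'$, and conversely. We chain swings as follows. Put
\[
a_0=4/\eps,\qquad y_0=a_0^2/2,\qquad s_0=0,
\]
and let swing $0$ be the launch of amplitude $a_0$. Swing $k\geq1$ starts at the end $s_k$ of swing $k-1$, has amplitude $a_k=|G_{s_k}|$, and is mirrored if $k$ is odd. Given \emph{caps}
\begin{equation}\label{eq:caps}
2a_0\leq\bar a_0\leq\bar a_1\leq\dots\leq\eps/(12\nu),
\end{equation}
swing $k\geq1$ is an up-swing if $a_k\leq\bar a_k$, and a down-swing otherwise.

\begin{lemma}\label{lem:chain}
Let $\Lambda^1,\Lambda^2$ follow \eqref{eq:price} from zero, and let $y$ follow the first line of \eqref{eq:osc} with the paces just described. Suppose that in every round
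\begin{equation}\label{eq:hyp}
\phi^1(X_t)-z_t\in[-\tfrac\eps2,0],\qquad\phi^2(X_t)+z_t\in[-\tfrac\eps2,0],\qquad|f_t|\leq1+\tfrac{\eps}{10}\max\{\Lambda^1_t,\Lambda^2_t\}.
\end{equation}
Then every swing $k$ satisfies (i)--(iii), and:
\begin{enumerate}
\item[(iv)] $2/\eps\leq a_k\leq1.03\,\bar a_k$, and $a_k\geq0.97\,\bar a_l$ for every down-swing $l<k$.
\item[(v)] $\Lambda^r_t\leq5a_k$ and $\nu\Lambda_t^r\leq\eps/2$ for $r=1,2$ and $t\in[s_k,s_{k+1})$.
\end{enumerate}
\end{lemma}

By (i), swing $k$ lasts at most $2a_k/\gamma$ rounds. By (ii), if the swings $j,\ldots,n-1$ are up-swings, then
\begin{equation}\label{eq:geom}
a_j+\dots+a_n\leq3a_n/\vartheta .
\end{equation}

\subsection{Locking In the Wasteful Actions}
\textbf{Constants:}
Consider the first instance of Section \ref{sec:inst}. Let $C_1$ be the constant of Lemma \ref{lem:pulse} below, which depends only on $\rho$. Put $C_0=2(1+\rho)C_1+4\rho$. Since $\kappa'<\rho$, we can choose $0<\theta\leq\min\{1/50,\sqrt{\rho-1}/4,1/C_0\}$ such that
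\begin{equation}\label{eq:theta}
\rho-C_0\theta-(\kappa'+C_0\theta)(1+3\theta^2)^2\geq13\theta^2 .
\end{equation}
Let $\vartheta=\theta^2$, and take $\eps$ and $a_0$ as above. Put $\delta=\sqrt{\eps/10}$ and $\nu_0=\eps/(24a_0)$. Choose $B\geq1$ such that
\begin{equation}\label{eq:B}
(\kappa'-\kappa)B\geq\kappa\delta,\qquad B\delta\theta^2\geq5\kappa+13/\eps .
\end{equation}
Put $g=1+\rho B/\nu_0$, $U=B\delta\theta/4$ and $\eps'=\delta\eps/(\rho B)$. By Proposition \ref{prop:mirror}, there is $H$ with $\Phi_2(y),\Phi_3(y)\geq1-\eps'$ for all $y\geq H$. The initial scores are
\[
Y_0^{(1)}=a_0^2/2,\qquad Y_0^{(2)}=Y_0^{(3)}=H+(\rho+3)Ua_0^2 .
\]
None of these constants depends on $\gamma$, $\eta$ or $T$. The profile $(0,-1,-1)$ has load $(1,1,B+\delta,B+\delta,0)$. So the instance has headroom $\kappa$ by \eqref{eq:B}.

\textbf{Auxiliary dynamics:}
Replace the action of agent $i\in\{2,3\}$ by $X_t^{(i)}=\max\{\Phi_i(Y_t^{(i)}),1-\eps'\}$. We will give a schedule under which $Y_t^{(2)},Y_t^{(3)}\geq H$ for all $t$ in these auxiliary dynamics. The replacement then never changes an action, so the auxiliary trajectory is the true one.

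From the table, the auxiliary dynamics satisfy the first two conditions of \eqref{eq:hyp}, as well as
\begin{equation}\label{eq:loads}
\Big|\frac{\phi^3(X_t)}{\delta}-(z_t-1+\theta)\Big|\leq\frac\eps2,\qquad\Big|\frac{\phi^4(X_t)}{\delta}-(-z_t-1+\theta)\Big|\leq\frac\eps2,\qquad\frac12\leq\phi^5(X_t)\leq1 .
\end{equation}
The last of these is the overload asserted in the theorem. Since $\phi^r(X_t)\leq1$ for every $r$, we also have
\begin{equation}\label{eq:crude}
\Lambda^r_t\leq\min\{\gamma t,1/\nu\}.
\end{equation}
Put $Q^r_t=\Lambda^r_t/\delta$ for $r=3,4$. The score of agent 2 moves by $\gamma w^{(2)}_tD_t$, where
\begin{equation}\label{eq:D}
D_t=g-X_t^{(2)}+\tfrac{B\delta}{2}\left(Q^3_t-\kappa'Q^4_t\right)-\tfrac12\left((\kappa-1)\Lambda^1_t+\Lambda^5_t\right).
\end{equation}
For agent 3, exchange $Q^3$ with $Q^4$ and replace $\Lambda^1$ by $\Lambda^2$.

If $\nu>\nu_0$, then \eqref{eq:crude} gives $D_t\geq g-1-\rho B/\nu_0=0$. The same holds for agent 3. Both scores are then non-decreasing, and all agents may be fast throughout. So assume $\nu\leq\nu_0$.

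\textbf{The schedule:}
Agent 1 performs the chain of swings with the constant cap $\bar a=\eps/(12\nu)\geq2a_0$. Agent 2 is fast during even swings and slow during odd swings. Agent 3 does the opposite.

By \eqref{eq:loads}, $\phi^3(X_t)/\delta\leq\phi^1(X_t)$ and $\phi^4(X_t)/\delta\leq\phi^2(X_t)$. The update \eqref{eq:price} preserves order, so $Q^3_t\leq\Lambda^1_t$ and $Q^4_t\leq\Lambda^2_t$. Agent 1 has $f_t=-z_t+\delta^2(Q^4_t-Q^3_t)$, which therefore satisfies \eqref{eq:hyp}. Thus Lemma \ref{lem:chain} applies. The next lemma says that resources 3 and 4 take turns at being expensive.

\begin{lemma}\label{lem:pulse}
There is $C_1$, depending only on $\rho$, such that the following holds in this setting whenever $\theta\leq1/50$. Let $(\omega_t)$ be a pace that is fast throughout swing $k$ or slow throughout swing $k$, and put $\bar\omega=\rho$ or $\bar\omega=1$ accordingly. If $k$ is even, then
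\[
\Big|\gamma\sum_{t=s_k}^{s_{k+1}-1}\omega_tQ^3_t-\tfrac12\bar\omega\theta a_k^2\Big|\leq C_1\theta^2a_k^2,\qquad\gamma\sum_{t=s_k}^{s_{k+1}-1}\omega_tQ^4_t\leq C_1\theta^2a_k^2 .
\]
If $k$ is odd, the same holds with $Q^3$ and $Q^4$ exchanged.
\end{lemma}

\textbf{The scores stay above $H$:}
We first show that $\Lambda^5_t\leq13a_k/\eps$ during swing $k$. If there was no earlier down-swing, then $\gamma t\leq2\sum_{j\leq k}a_j\leq7a_k/\vartheta\leq 7a_k/\eps$ by (ii) and \eqref{eq:geom}. Otherwise $1/\nu=12\bar a/\eps\leq13a_k/\eps$ by (iv). In both cases \eqref{eq:crude} gives the bound. With (v), \eqref{eq:B} and \eqref{eq:D}, we obtain
\[
D_t\geq\tfrac{B\delta}{2}\left(Q^3_t-\kappa'Q^4_t-\theta^2a_k\right)\qquad\text{during swing }k .
\]
Since $Q^3_t,Q^4_t\geq0$, Lemma \ref{lem:pulse} has the following consequences for the score of agent 2.
\begin{itemize}
\item Over an even swing $k$ it gains at least $(\rho-C_0\theta)Ua_k^2$. Over any initial part of this swing it loses at most $C_0\theta Ua_k^2\leq Ua_k^2$.
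\item Over an odd swing $k$, or any initial part of it, it loses at most $(\kappa'+C_0\theta)Ua_k^2$.
\end{itemize}
Let $k$ be even, and suppose that $Y^{(2)}_{s_k}\geq H+Ua_k^2$. This holds for $k=0$. By (ii), $a_{k+1}\leq(1+3\theta^2)a_k$ and $a_{k+2}^2\leq(1+13\theta^2)a_k^2$. So \eqref{eq:theta} shows that $Y_t^{(2)}\geq H$ on $[s_k,s_{k+2}]$, and that
\[
Y^{(2)}_{s_{k+2}}\geq H+(1+13\theta^2)Ua_k^2\geq H+Ua_{k+2}^2 .
\]
By induction, $Y^{(2)}_t\geq H$ for all $t$.

Agent 3 obeys the same estimates with even and odd exchanged. She loses at most $(\rho+1)Ua_0^2$ during swing $0$. So her score stays above $H+2Ua_0^2\geq H+Ua_1^2$ on $[0,s_1]$, and the same induction applies from $k=1$.

\textbf{Number of changes:}
In type LR the paces change at most three times per swing. Until the first down-swing the amplitudes grow geometrically, so $\mathcal{O}(\log(2+\gamma T))$ of these swings start by round $T$. By (i) and (iv), every later swing lasts at least $0.9\,\bar a/\gamma\geq\eps/(14\eta)$ rounds. If $\eta T\leq\alpha$, only $\mathcal{O}(1)$ of those start by round $T$.\qed

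\begin{remark}[Other price rules]\label{rem:ext}
The proof extends in two ways.

First, suppose that the posted price is $\Lambda_t+\pi_t$, where $\pi_t$ is a function of the history with entries bounded in modulus by a constant $M$. This adds at most $4M$ to $|f_t|$ and changes $D_t$ by at most $2\rho BM$. Theorem \ref{thm:linear} remains true after multiplying $a_0$ by $1+4M$ and adding $2\rho BM$ to $g$. Since $|\phi^r(X_t)|\leq2$ in the auxiliary dynamics, this includes any proportional term $\pi_t=c\,\phi(X_t)$ with fixed $c$.

Second, let $\beta$ and the resources' learning rate $\zeta$ be arbitrary, and put $h=\sqrt{\beta\gamma\zeta}$. In terms of the prices $\beta\gamma\Lambda_t/h$, the dynamics have learning rate $h$, sensitivity $1$, and utilities multiplied by $\gamma/h$. The case $\nu\leq\nu_0$ above uses only $|v_1|\leq1$ and $v_2,v_3\geq0$. So the same instance fails for all parameters with $\gamma\leq h\leq1$ and $\eta\leq\nu_0h$.
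\end{remark}

\section{Proof of Theorem \ref{thm:middle}}\label{app:middle}
Consider the second instance of Section \ref{sec:inst}. Take $\vartheta=\min\{10^{-2},(\rho-1)/16\}$, the corresponding $\eps$ of Lemma \ref{lem:swing}, and $a_0=4/\eps$. Put $g=2+11\kappa a_0$ and $Y_0=(a_0^2/2,1,0)$. Agents 2 and 3 are always fast.

\begin{lemma}\label{lem:static}
Let $\rho\geq1$ and $\gamma T\geq2$. The system formed by agent 3 and resource 3 satisfies
\[
\frac1T\sum_{t<T}\phi^3(X_t)\geq\frac{1}{4+2\min\{\gamma T,1/\nu\}} .
\]
\end{lemma}

For $\rho=1$ this system alone is synchronous and has $V_T\geq1/(4\gamma T)$. This proves the last assertion of the theorem.

For the main assertion, put $c_0=\sqrt{\vartheta/(64\kappa)}$ and $\bar a=c_0\sqrt{\gamma T}$. If $\bar a<4a_0$, then $\gamma T\leq(4a_0/c_0)\sqrt{\gamma T}$. If $\bar a>\eps/(12\nu)$, then $1/\nu\leq(12c_0/\eps)\sqrt{\gamma T}$. In both cases Lemma \ref{lem:static} gives the claim. So assume $4a_0\leq\bar a\leq\eps/(12\nu)$.

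Consider the auxiliary dynamics in which agent 2 always plays $1$. They agree with the true dynamics as long as her score is at least $1$. They have $\phi^1(X_t)=z_t=-\phi^2(X_t)$ and $f_t=-z_t$, so \eqref{eq:hyp} holds. Agent 1 performs the chain of swings, with cap $2a_0$ for the swings that start before $T/2$ and cap $\bar a$ afterwards. These caps satisfy \eqref{eq:caps}. By (v), in each round of swing $k$ the score of agent 2 changes by
\[
\gamma\rho\left(g-1-\tfrac{\kappa-1}{2}(\Lambda^1_t+\Lambda^2_t)\right)\geq\gamma\rho\,(g-1-5\kappa a_k).
\]
Let $j$ be the first index with $s_j\geq T/2$. For $k<j$ we have $a_k\leq2.06\,a_0$ by (iv), so this change is at least $\gamma\rho$. Hence $Y^{(2)}_{s_j}\geq1+\rho\gamma T/2$.

Since $a_j<4a_0\leq\bar a$, up-swings follow until the first index $n>j$ with $a_n>\bar a$, and $a_n\leq1.03\,\bar a$. By \eqref{eq:geom}, during the swings $j,\ldots,n$ the score of agent 2 loses at most
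\[
\sum_{k=j}^n10\rho\kappa a_k^2\leq\frac{30\rho\kappa a_n^2}{\vartheta}\leq\frac{32\rho\kappa\bar a^2}{\vartheta}=\frac{\rho\gamma T}{2}.
\]
So the auxiliary and the true dynamics agree up to round $s_{n+1}$. This round lies within the horizon, because $\bar a\leq\bar a^2$ gives
\[
\gamma s_{n+1}\leq\frac{\gamma T}2+2a_{j-1}+\frac{6a_n}\vartheta\leq\frac{\gamma T}2+\frac{7\bar a^2}{\vartheta}\leq\gamma T .
\]
By (i), the sum of $z_t$ over swing $n$ has modulus at least $a_n/(2\gamma)$. Therefore $|\sum_{\tau<t}z_\tau|\geq\bar a/(4\gamma)$ for $t=s_n$ or for $t=s_{n+1}$. Since $\phi^1=z=-\phi^2$, one of the first two resources has a cumulative violation of at least this size at a time $t\in[T/2,T]$. Thus $V_T\geq\bar a/(4\gamma T)=c_0/(4\sqrt{\gamma T})$.\qed

\section{Proofs of the Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:swing}]
It suffices to treat unmirrored swings of one kind and one type, and then to take the smallest $\eps$. The bound on $y_{s'}$ follows from the other claims, because $y_{s'-1}\geq0$ gives $|y_{s'}|\leq\gamma\rho(2+\eps)a\leq4\rho a'$. Suppose that one of the other claims fails along a sequence of swings satisfying the hypotheses with $\eps\to0$. Then $a\to\infty$ and $\gamma/a\to0$.

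\emph{Passing to a limit.} Continue each swing beyond $s'$ with zero perturbations and the same rule for the pace. Interpolate $G_t/a$ and $y_t/a^2$ linearly as functions of $\sigma_t\in[0,3/2]$. Since $|G_{t+1}-G_t|\leq4\gamma$, these functions are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly to functions $\hat G$ and $\hat y$, and $\Lambda_s^2/a\to m\in[0,\infty]$. By \eqref{eq:avg},
\begin{equation}\label{eq:yhat}
\hat y(\sigma)=\hat y(0)+\int_0^\sigma\hat w(u)\hat G(u)\,du,
\end{equation}
where $\hat w=\rho$ on the fast window and $\hat w=1$ elsewhere. For a launch, $\hat y(0)=1/2$ and $\hat G(0)=m=0$. For the other kinds, $\hat y(0)=0$, $\hat G(0)=1$, and $m\geq1$ because $\Lambda^2_s\geq G_s$.

In each case $\hat y>0$ just to the right of $0$. Let $(0,\sigma^*)$ be the maximal initial interval of $(0,3/2)$ on which $\hat y>0$. On its compact subsets $y_t\to\infty$ uniformly, so $z_t\to1$ uniformly by Proposition \ref{prop:mirror}. Hence $\gamma\sum_{0\leq\sigma_t\leq\sigma^*}|z_t-1|=o(a)$. Since $[\cdot]_+$ is $1$-Lipschitz, it follows for $\sigma_t\leq\sigma^*$ that
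\[
\Lambda^1_t=\Lambda^1_s+a\sigma_t+o(a),\qquad\Lambda^2_t=[\Lambda_s^2-a\sigma_t]_++o(a).
\]
Therefore
\begin{equation}\label{eq:Ghat}
\hat G(\sigma)=\hat G(0)-\sigma-\min\{\sigma,m\}\qquad\text{on }[0,\sigma^*].
\end{equation}

\emph{Solving the limit.} We use \eqref{eq:yhat}, \eqref{eq:Ghat} and $(\rho-1)\mu^2=\vartheta$.
\begin{itemize}
\item For a launch, $\hat G=-\sigma$ and $\hat y=(1-\sigma^2)/2$. So $\sigma^*=1=-\hat G(\sigma^*)$.
\item For a down-swing, $\hat G=1-2\sigma$ as long as $\sigma\leq\min\{1,\sigma^*\}$. Thus $\hat y=\sigma(1-\sigma)$ on $[0,\frac12]$, $\hat y\geq\frac3{16}-\vartheta$ on $[\frac12,\frac34]$, and $\hat y=\sigma(1-\sigma)-\vartheta$ afterwards. Hence
\[
\sigma^*=\tfrac12\big(1+\sqrt{1-4\vartheta}\big)\in(1-2\vartheta,1),\qquad-\hat G(\sigma^*)=\sqrt{1-4\vartheta}\in(1-3\vartheta,1).
\]
\item For an up-swing, $\hat y\geq\sigma(1-\sigma)$ on $[0,1]$ and $\hat y(1)=\vartheta$. Write $\sigma^*=1+u^*$. For $u\in[0,u^*]$ we have $1+u\leq-\hat G(1+u)\leq1+2u$. Hence $u^*(1+u^*/2)\leq\vartheta\leq u^*(1+u^*)$. This gives $\vartheta/2<u^*<\vartheta$ and $-\hat G(\sigma^*)\in(1+\vartheta/2,1+2\vartheta)$.
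\end{itemize}
In all cases $|\hat G|<2$ on $[0,\sigma^*]$. Also $\hat G(\sigma^*)<0$, so $\hat y<0$ just to the right of $\sigma^*$.

\emph{Returning to the sequence.} Far enough along the sequence, no swing ends while $\sigma_t\leq1/8$. For a launch this follows from uniform convergence. For the other kinds, $G_t+f_t\geq(1/2-\eps)a>0$ in this range, so $y_t$ does not decrease. Consequently $\sigma_{s'}\to\sigma^*$ and $a'/a\to-\hat G(\sigma^*)$. All claimed inequalities are strict in the limit, and $[\vartheta,1-3\vartheta]\subset(0,\sigma^*)$. So all claims hold far enough along the subsequence, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
The prices obey \eqref{eq:osc} with $e^1_t=\phi^1(X_t)-z_t-\nu\Lambda^1_t\leq0$ and $e^2_t=\phi^2(X_t)+z_t-\nu\Lambda^2_t\leq0$. Let $S_t=\Lambda^1_t+\Lambda^2_t$. If both prices are positive in round $t+1$, then $S_{t+1}\leq S_t$. Otherwise $S_{t+1}=|G_{t+1}|$. So $S_t\leq\max_{\tau\leq t}|G_\tau|$.

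We argue by induction, assuming the claims for all swings before $k$. If $k\geq1$, then (ii) gives $a_k\leq1.03\,\bar a_{k-1}$ after a launch or an up-swing, and $a_k\leq a_{k-1}$ after a down-swing. Hence $a_k\leq1.03\,\bar a_k$, which also holds for $k=0$.

If there is no down-swing before $k$, then $a_k\geq0.97\,a_j$ for all $j\leq k$. Otherwise let $l$ be the last one. Then $a_k\geq a_{l+1}\geq0.97\,\bar a_l$. Also $a_j\leq1.03\,\bar a_l$ for $j\leq l$, and $a_j\leq a_k$ for $l<j\leq k$. In both cases $a_j\leq1.1\,a_k$ for all $j\leq k$. In particular $a_k\geq2/\eps$. As the caps are non-decreasing, (iv) follows.

By (iii), $S_{s_k}\leq2.2\,a_k$. Each of the two prices rises by at most $\gamma$ per round. So $\Lambda^r_t\leq5a_k$ whenever $0\leq\gamma(t-s_k)\leq2a_k$. In these rounds $\nu\Lambda_t^r\leq5.15\,\eps/12\leq\eps/2$ by (iv) and \eqref{eq:caps}. Thus $|e_t^r|\leq\eps$ and $|f_t|\leq1+\eps a_k/2\leq\eps a_k$. Lemma \ref{lem:swing} now applies to swing $k$. It shows that the swing ends within these rounds, which also gives (v).
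\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pulse}]
Recall that $Q^3_t\leq\Lambda_t^1$ and $Q^4_t\leq\Lambda^2_t$. By \eqref{eq:loads} and (v),
\[
Q^3_{t+1}=[Q^3_t+\gamma(z_t-1+\theta+e^3_t)]_+,\qquad Q^4_{t+1}=[Q^4_t+\gamma(-z_t-1+\theta+e^4_t)]_+,
\]
with $|e^3_t|,|e^4_t|\leq\eps\leq\theta^2$. We show by induction that
\begin{equation}\label{eq:inv}
Q^3_{s_k}\leq\theta^2a_k\quad\text{and}\quad Q^4_{s_k}\leq2\theta a_k\qquad\text{for even }k,
\end{equation}
with the roles exchanged for odd $k$. This is trivial for $k=0$. By symmetry it suffices to consider an even swing. Write $a=a_k$, and note that $\gamma/a\leq\theta^2$.

Call round $t$ \emph{regular} if $\sigma_t\in[\theta^2,1-3\theta^2]$. By (i), $z_t\geq1-\theta^2$ in regular rounds, and the swing has at most $7\theta^2a/\gamma$ other rounds. The increment of $Q^3$ differs from $\gamma\theta$ by at most $2\gamma\theta^2$ in a regular round, and by at most $3\gamma$ in any round. Hence
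\begin{equation}\label{eq:Q3}
|Q^3_t-\theta a\sigma_t|\leq25\,\theta^2a\qquad\text{for }t\in[s_k,s_{k+1}].
\end{equation}
The increment of $Q^4$ is always at most $2\gamma\theta$, and $Q^4_{t+1}\leq[Q^4_t-\gamma]_+$ in regular rounds. The first regular round has $\sigma_t\leq2\theta^2$, so $Q^4_t\leq3\theta a$ up to that round. Thus $Q^4$ has reached zero by $\sigma_t=4\theta$, and it stays there through the remaining regular rounds. At most $5\theta^2a/\gamma$ rounds follow. So, for $t\in[s_k,s_{k+1}]$,
\begin{equation}\label{eq:Q4}
Q^4_t\leq3\theta a\quad\text{if }\sigma_t<4\theta,\qquad Q^4_t\leq10\,\theta^3a\quad\text{if }\sigma_t\geq4\theta .
\end{equation}
Since $\theta\leq1/50$ and $a_{k+1}\geq0.97a$, these bounds give $Q^3_{s_{k+1}}\leq2\theta a_{k+1}$ and $Q^4_{s_{k+1}}\leq\theta^2a_{k+1}$. This completes the induction for \eqref{eq:inv}.

Finally, summing over swing $k$, we have $\gamma\sum_t\omega_t\leq2\rho a$. By (i) and \eqref{eq:avg}, we also have $\gamma\sum_t\omega_t\sigma_t=\bar\omega a/2+\mathcal{O}(\rho\theta^2a)$ with an absolute implied constant. Multiplying \eqref{eq:Q3} and \eqref{eq:Q4} by $\gamma\omega_t$ and summing proves the lemma, with $C_1$ an absolute multiple of $\rho$.
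\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:static}]
Write $x_t=Y_t^{(3)}/\rho$, $\lambda_t=\Lambda^3_t$ and $q_t=1-x_t-\lambda_t$. As long as these three numbers are non-negative, we have $X_t^{(3)}=\phi^3(X_t)=x_t$, and
\[
x_{t+1}=(1-\gamma)x_t+\gamma q_t,\qquad\lambda_{t+1}=(1-\eta)\lambda_t+\gamma x_t,\qquad q_{t+1}=(1-\gamma)q_t+\eta\lambda_t .
\]
They start at $(0,0,1)$, so they remain non-negative. Let $\Sigma=\gamma\sum_{t<T}x_t$. The second recursion gives $\lambda_t\leq\Sigma$ for $t\leq T$, and $\eta\sum_{t<T}\lambda_t\leq\Sigma$. Thus $\gamma\sum_{t<T}\lambda_t\leq\min\{\gamma T,1/\nu\}\,\Sigma$. Summing the first recursion gives
\[
1\geq x_T=\gamma T-2\Sigma-\gamma\sum_{t<T}\lambda_t\geq\gamma T-\left(2+\min\{\gamma T,1/\nu\}\right)\Sigma .
\]
The claim follows because $\gamma T-1\geq\gamma T/2$.
\end{proof}

\section{Mirror Maps and Equilibrium Prices}\label{app:facts}

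\begin{proposition}\label{prop:mirror}
Let $\psi$ be continuous and $K$-strongly convex on a compact convex set $\mathcal{Z}$, with mirror map $\Phi$ and convex conjugate $\psi^*$. Then $\Phi$ is $(1/K)$-Lipschitz. The Fenchel coupling $F(x,y)=\psi(x)+\psi^*(y)-\inn{y}{x}$ is non-negative for $x\in\mathcal{Z}$, and
\begin{equation}\label{eq:fenchel}
F(x,y')\leq F(x,y)+\inn{\Phi(y)-x}{y'-y}+\tfrac1{2K}\norm{y'-y}^2 .
\end{equation}
If $\mathcal{Z}=[-1,1]$, then $\Phi(y)\to\pm1$ as $y\to\pm\infty$.
\end{proposition}

All but the last statement can be found in \cite{MZ19}. For the last, comparing $\Phi(y)$ with the point $1$ gives $y(1-\Phi(y))\leq\max\psi-\min\psi$. The limit at $-\infty$ is symmetric.

\begin{proposition}\label{prop:kkt}
If the instance has headroom $\kappa>1$, there are $x_*\in\X$ and $\lambda_*\geq0$ with $\phi(x_*)\leq0$, $\inn{\lambda_*}{\phi(x_*)}=0$, and $\inn{x-x_*}{v(x_*)-\A^\T\lambda_*}\leq0$ for all $x\in\X$.
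\end{proposition}

Indeed, $\mathcal{Q}=\{x\in\X:\phi(x)\leq0\}$ is non-empty, compact and convex, and $v$ is continuous. So some $x_*\in\mathcal{Q}$ satisfies $\inn{x-x_*}{v(x_*)}\leq0$ for all $x\in\mathcal{Q}$ \cite[Corollary 2.2.5]{FP03}. This point maximizes $\inn{\cdot}{v(x_*)}$ over $\X$ subject to $\phi\leq0$. Since $\phi(x_\circ)<0$, this convex program has a Lagrange multiplier $\lambda_*$, which has the stated properties.

\end{document}
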